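# Linear Convergence of Restarted Conjugate Gradients at Fourth-Order Minima, with an Application to the Augmented Primal-Dual Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the restarted nonlinear conjugate gradient method with exact line searches at minimizers where the Hessian is singular. The objective is assumed to be smooth, to grow at least like the fourth power of the distance to a compact set of minimizers, and to have a Hessian of constant rank $p$ on this set. We prove that, near this set, every cycle of at least $p+1$ steps reduces the error in the function value by a fixed factor. With a suitable cycle length, accuracy $\epsilon$ is reached in $O(\min\{p+1,\log(1/\epsilon)\}\log(1/\epsilon))$ steps, with a constant independent of the dimension. For semidefinite programs with a unique, strictly complementary primal-dual solution, we deduce that the conjugate gradient method of Jarre and Rendl converges linearly from every starting point, without regularization. Examples show that the fixed factor can be lost for cycles of $p$ steps, and under sixth-order growth.

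**Key words.** Conjugate gradient method, singular Hessian, linear convergence, semidefinite program, augmented primal-dual function.

## 1 Introduction

We show that the classical conjugate gradient method (cg-method) can converge linearly without quadratic growth of the objective. The question arises from the augmented primal-dual (apd) method of Jarre and Rendl [7]. They solve a conic program by minimizing the squared distance to the primal-dual cone over an affine space, using a restarted cg-method with exact line searches. For semidefinite programs this apd-function grows only to fourth order in some directions, even when the solution is unique and strictly complementary. They therefore expected sublinear convergence and added a nonconvex regularizing term.

We prove that, for such programs, their algorithm converges linearly without this term (Theorem 2). This follows from a general local result (Theorem 1). If a smooth, possibly nonconvex function has fourth-order growth, and its Hessian has constant rank on a compact set of minimizers, then every sufficiently long cg-cycle contracts the function value. The result covers the Fletcher-Reeves and Polak-Ribière formulas [6, 12] with the usual restart. Line searches and arithmetic are exact throughout.

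The mechanism is as follows. At distance $r$ from the minimizers, on the floor of the valley where steepest descent stalls, the function resembles a singular quadratic that is unbounded below. On such a quadratic the cg-method finds a direction of zero curvature. For the true function, a line search along this direction gains a fixed fraction of the error, provided the direction is accurate up to an angle $O(r)$. We show that the nonlinear terms do not destroy this accuracy, although the step lengths within a cycle may vary by unbounded factors.

For a positive definite Hessian in dimension $N$, the restarted cg-method is $N$-step quadratically convergent [1, 10]. We know of no earlier linear rate for it under fourth-order growth. The closest work is by Davis, Drusvyatskiy and Jiang [2], from whom we take the growth and rank hypotheses. They alternate short gradient steps with Polyak steps, which use the optimal value, and need $O(\log^2(1/\epsilon))$ gradient evaluations. Our rate is linear and the method does not use the optimal value, but we count line searches. A linear rate for BFGS on powers of a norm appears in [8].

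For semidefinite feasibility problems without interior points, alternating projections have sublinear worst-case rates [5]. Several splitting methods converge linearly under strict complementarity, even without uniqueness [9, 3, 4]. These methods do not minimize the apd-function, and their analysis does not apply to the algorithm of [7].

## 2 The conjugate gradient method

Let $E$ be a Euclidean space of dimension $N$. We write $g_k:=\nabla f(x_k)$, denote orthogonal projections by $\Pi$, and denote the distance from $x$ to a set $\mathcal X$ by $d(x,\mathcal X)$.

**Algorithm 1 (A cg-cycle of length $T$)**
*Given $x_0$, put $d_0:=-g_0$. For $k=0,\dots,T-1$:*

1. *Choose $x_{k+1}=x_k+\lambda_kd_k$ with $\lambda_k>0$ such that $f$ is nonincreasing from $x_k$ to $x_{k+1}$ and $g_{k+1}^Td_k=0$.*
2. *Choose $t_k\in[0,1]$ and put*
$$d_{k+1}:=-g_{k+1}+\frac{g_{k+1}^T(g_{k+1}-t_kg_k)}{\|g_k\|^2}\,d_k.$$

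If a gradient vanishes, the remaining iterates are set equal to the current one. The restarted method begins a new cycle at $x_T$.

For convex $f$, Step 1 is exact minimization along the ray. In general one may take the first stationary point on the ray. The choices $t_k=0$ and $t_k=1$ give the Fletcher-Reeves and Polak-Ribière formulas. Under Step 1 they coincide with the Dai-Yuan and Hestenes-Stiefel formulas, respectively. Powell [13] recommends an additional restart when
$$|g_{k+1}^Tg_k|\ge0.2\,\|g_{k+1}\|^2.\tag{1}$$

**Assumption 1** *The set $\mathcal X\subset E$ is nonempty and compact, $f=0$ on $\mathcal X$, and $M\ge2$. On $\Omega:=\{x\mid d(x,\mathcal X)<1/M\}$ the function $f$ is $C^5$, its derivatives of orders two to five have operator norm at most $M$, and*
$$f(x)\ge d(x,\mathcal X)^4/M.\tag{2}$$
*At every point of $\mathcal X$ the Hessian has rank $p$, and its nonzero eigenvalues are at least $1/M$.*

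After subtraction of the minimal value, any isolated local minimizer of a $C^5$ function with fourth-order growth satisfies this assumption for some $M$. Nonisolated examples, such as overparameterized matrix factorization, are discussed in [2].

**Theorem 1** *There is an absolute constant $c$ such that the following holds with $\Lambda:=M^c$. Let Assumption 1 hold, and let $x_0\in\Omega$ satisfy $0<f(x_0)\le1/\Lambda$.*

*(a) If $T\ge\min\{p+1,N\}$, then $f(x_T)\le(1-\Lambda^{-(p+1)})f(x_0)$.*

*(b) If $T\ge\Lambda\min\{p+1,\log(1/f(x_0))\}$, or if (1) holds for some $k<T$, then $f(x_T)\le(1-\Lambda^{-1})f(x_0)$.*

By (2) and monotonicity, the steps stay in a compact subset of $\Omega$, so the theorem applies to every later cycle. Thus restarting every $N$ steps gives linear convergence of $f$ and of the distance to $\mathcal X$, with or without Powell's additional restarts.

With $T=\lceil\Lambda\min\{p+1,\log(1/\epsilon)\}\rceil$, part (b) gives $f\le\epsilon$ after at most $\lceil\Lambda\log(1/\epsilon)\rceil$ cycles. The proof occupies Sections 3 and 4.

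**Note:** Below, $K$ denotes numbers between $1$ and an absolute power of $M$. We write $a\lesssim b$ for $a\le Kb$, and use $\asymp$ and $O(\cdot)$ in the same sense. "Sufficiently small" means smaller than a suitable absolute negative power of $M$. None of these constants depends on $N$, $p$, $T$ or the iteration index.

## 3 Decomposing the space

If $\|g_0\|^2$ is at least a fixed multiple of $f(x_0)$, the first step already gives a contraction. The next lemma describes $f$ near the remaining points.

**Lemma 1** *Let $\rho$ be sufficiently small. Suppose that $x_0\in\Omega$, $f(x_0)=r^4$ with $0<r\le\rho$, and $\|g_0\|\le\rho r^2$. Then $p<N$. There are an orthogonal decomposition $E=U\oplus V$ with $\dim U=p$, and a symmetric operator $G$ with kernel $V$ and remaining eigenvalues $\asymp1$, with the following properties. Put $b:=\Pi_Vg_0$, $\gamma:=\|b\|$, and*
$$\mathcal B:=\{x_0+u+v\mid u\in U,\ v\in V,\ \|u\|\le\rho r^2,\ \|v\|\le\rho r\}.$$
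*Then $\mathcal B\subset\Omega$, and for all $x\in\mathcal B$ and unit vectors $v_i\in V$,*
$$\|\nabla^2f(x)-G\|\lesssim r^2+\|x-x_0\|\lesssim r,\tag{3}$$
$$|\nabla^jf(x)[v_1,\dots,v_j]|\lesssim r^{4-j}\qquad(j=1,2,3),\tag{4}$$
$$\gamma\asymp r^3,\qquad\|\Pi_V\nabla f(x)-b\|\le\gamma/100,\tag{5}$$
$$\|\Pi_U(x-x_0)\|\le\rho r^2/4+K(\|\nabla f(x)\|+\|g_0\|),\tag{6}$$
$$r^4/2\le f(x)\le2r^4,\qquad\|\nabla f(x)\|\le\sqrt{f(x)}/M.\tag{7}$$

**Proof.** The constants in this proof do not depend on $\rho$. Place the origin at a point of $\mathcal X$ nearest to $x_0$. By (2), $\|x_0\|\lesssim r$, and hence $\mathcal B\subset\Omega$. Let $\bar U$ and $\bar V$ be the range and kernel of $\nabla^2f(0)$.

The Hessians at $0$ and $x_0$ differ by $O(r)$. Thus $\nabla^2f(x_0)$ has $p$ eigenvalues $\asymp1$, and the others are $O(r)$. Let $U$ and $V$ be the corresponding invariant subspaces, and put $G:=\nabla^2f(x_0)\Pi_U$. Applying $\nabla^2f(0)$ to vectors of $V$, and $\nabla^2f(x_0)$ to vectors of $\bar V$, gives
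$$\|\Pi_{\bar U}\Pi_V\|+\|\Pi_U\Pi_{\bar V}\|\lesssim r.$$

Call a vector $w$ *flat* if $\|w\|\lesssim r$ and $\|\Pi_{\bar U}w\|\lesssim r^2$. Since $g_0=\nabla^2f(0)x_0+O(r^2)$, the vector $x_0$ is flat. So are all points of $\mathcal B$ and the vectors $rv_i$.

Because $f\ge0$, the cubic form $\nabla^3f(0)$ vanishes on $\bar V$, and by polarization it vanishes on triples from $\bar V$. Hence each derivative of order at most three at $0$, applied to flat vectors, is $O(r^4)$. The same holds for the fourth derivative anywhere in $\Omega$. Taylor expansion at $0$ now gives $\nabla^jf(x)[rv_1,\dots,rv_j]=O(r^4)$, which is (4). In particular $\|\nabla^2f(x_0)-G\|\lesssim r^2$, which gives (3), and $\gamma\lesssim r^3$.

For the lower bound on $\gamma$ we use a weighted Euler identity; a related inequality is used in [2]. Write $x_0=\bar u+\bar v$ with $\bar u\in\bar U$ and $\bar v\in\bar V$, and put $w:=2\bar u+\bar v$. In the Taylor polynomial of degree four at $0$, consider the term of degree $i$ in $\bar u$ and $j$ in $\bar v$. It is $O(r^{2i+j})$, it vanishes when $2i+j<4$, and differentiation along $w$ multiplies it by $2i+j$. Therefore
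$$g_0^Tw=4f(x_0)+O(r^5).$$
As $\|\Pi_Uw\|\lesssim r^2$, we get $b^Tw=4r^4+O(\rho r^4)$. Since $\|w\|\lesssim r$, it follows that $\gamma\gtrsim r^3$. In particular $V\ne\{0\}$.

Finally, integrating (3) and (4) from $x_0$ to $x$ gives
$$\|\Pi_V\nabla f(x)-b\|\lesssim\rho r^3,\qquad\|\nabla f(x)-g_0-G(x-x_0)\|\lesssim\rho^2r^2.$$
These imply $\|\nabla f(x)\|\lesssim\rho r^2$ and, after another integration, $|f(x)-r^4|\lesssim\rho r^4$. For sufficiently small $\rho$ we obtain (5)–(7). □

From now on, $\rho\le1/M$ is a fixed power of $M$ for which Lemma 1 holds.

## 4 Analysis of a cycle

Let $\theta$ be a further sufficiently small power of $M$, with $2M\theta^4\le\rho^2$. The constants in Lemmas 2–4 do not depend on $\theta$.

Let $x_0$ be as in Lemma 1. For later use, we apply Algorithm 1 to any $C^1$ function $\varphi$ that agrees with $f$ on $\mathcal B$. We call the cycle *slow* if
$$\|g_0\|^2\le2M\theta^4r^4\qquad\text{and}\qquad\varphi(x_T)\ge(1-\theta^4)r^4.$$
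We show that a slow cycle cannot be long, and that it still makes progress if it has at least $p+1$ steps.

### 4.1 Estimates for a slow cycle

As is customary for the Fletcher-Reeves method, we normalize $D_k:=d_k/\|g_k\|^2$. Then $g_k^TD_k=-1$ and $g_{k+1}^TD_k=0$. Write
$$s_k:=x_{k+1}-x_k=\tau_kD_k,\qquad\xi_k:=\frac{g_{k+1}^Tg_k}{\tau_k},\qquad m_k:=1-t_k\frac{g_{k+1}^Tg_k}{\|g_{k+1}\|^2}.$$
Step 2 becomes
$$D_{k+1}=m_kD_k-\frac{g_{k+1}}{\|g_{k+1}\|^2},\qquad\|D_{k+1}\|^2=m_k^2\|D_k\|^2+\frac1{\|g_{k+1}\|^2}.\tag{8}$$

While the steps stay in $\mathcal B$, the gradients are nonzero by (5). Let $H_k$ be the mean of the Hessian over step $k$, so that $g_{k+1}-g_k=\tau_kH_kD_k$. Multiplying this equation by $D_{k+1}$ and by $D_{k-1}$, and using (8), gives
$$\|g_{k+1}\|^2D_{k+1}^TH_kD_k=(1-t_k)\xi_k,\qquad m_{k-1}\|g_k\|^2D_{k-1}^TH_kD_k=\xi_k.\tag{9}$$
We have $\xi_0=0$, and for $k\ge1$ it follows that
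$$\xi_k=m_{k-1}\big((1-t_{k-1})\xi_{k-1}+\eta_k\big),\qquad\eta_k:=\|g_k\|^2D_{k-1}^T(H_k-H_{k-1})D_k.\tag{10}$$

We also use
$$P_k:=\Pi_UD_k,\quad\nu_k:=\|D_k\|,\quad\sigma_k:=\frac{\|P_k\|}{\nu_k},\quad\zeta_k:=\sum_{j\le k}\frac{\gamma^2}{\|g_j\|^2},\quad\ell_k:=\sum_{j\le k}\|s_j\|,$$
with $\sigma_{-1}:=1$. Thus $\sigma_k$ is the sine of the angle between $d_k$ and $V$.

**Lemma 2** *A slow cycle stays in $\mathcal B$ and never satisfies (1). For $j\le k\le T$ and $x\in\mathcal B$,*
$$\gamma^2\nu_k^2,\quad1-\sigma_k^2,\quad-\nabla f(x)^T\Pi_VD_k\quad\text{all lie in }[0.9\,\zeta_k,\ 1.1\,\zeta_k],\tag{11}$$
$$r^{-2}\lesssim\nu_j\lesssim\nu_k\lesssim r^{-3},\tag{12}$$
$$\|g_k\|\nu_k\sigma_{k-1}\asymp1.\tag{13}$$
*For $k<T$,*
$$r\lesssim\theta\sigma_k,\qquad\tau_kP_k^TGP_k=1+O(\theta),\qquad f(x_k)-f(x_{k+1})\ge\tau_k/3,\tag{14}$$
$$\|g_k\|^2+\|g_{k+1}\|^2\lesssim\tau_k,\qquad\ell_k\lesssim\theta^4r^4\nu_k,\tag{15}$$
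$$|\eta_k|\lesssim(\|s_{k-1}\|+\|s_k\|)/\sigma_{k-1}\qquad(k\ge1).\tag{16}$$

**Proof.** Let $\mathcal B'$ be the box with center $x_0$ and half the radii of $\mathcal B$. We prove by induction that
$$x_0,\dots,x_k\in\mathcal B',\qquad\sum_{j<k}|1-m_j|\le\frac1{100},\qquad|\xi_j|\le1\quad(j<k).\tag{$I_k$}$$
This is trivial for $k=0$. Assume $(I_k)$, and assume that the estimates below have been established for all smaller indices.

*Step 1: The direction.* By (8),
$$D_k=-\sum_{j\le k}\mu_j\frac{g_j}{\|g_j\|^2},\qquad\nu_k^2=\sum_{j\le k}\frac{\mu_j^2}{\|g_j\|^2},$$
where $\mu_j:=m_j\cdots m_{k-1}\in[0.99,1.011]$. With (5) this gives $\|\Pi_VD_k+\zeta_kb/\gamma^2\|\le0.022\,\zeta_k/\gamma$, and (11) follows.

In particular $\zeta_k\le1/0.9$. Since $\zeta_k$ increases with $k$ and $\nu_0=1/\|g_0\|\ge r^{-2}$, we obtain (12). We also see that
$$\nu_k\asymp1/\gamma\qquad\text{if }\sigma_j<1/2\text{ for some }j\le k.\tag{17}$$

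Relation (13) is trivial for $k=0$. For $k\ge1$, (8), (14) and (15) give
$$\|g_k\|^2\nu_k^2\lesssim1+\tau_{k-1}\nu_{k-1}^2\lesssim\sigma_{k-1}^{-2}.$$
If $\sigma_{k-1}\ge1/2$, the reverse inequality follows from $\|g_k\|\nu_k\ge1$. Otherwise it follows from (17) and from (19) below, at index $k-1$. If $k=T$ we are done, so let $k<T$.

*Step 2: The line search.* By (3) and (4), every Hessian $H$ at a point of $\mathcal B$, and every mean of such Hessians, satisfies
$$HD_k=GP_k+O(r\nu_k),\qquad D_k^THD_k=P_k^TGP_k+O(r\nu_k\|P_k\|+r^2\nu_k^2).\tag{18}$$

Suppose that $\|P_k\|<1/(\theta r^2)$. Then $x_k+\tau D_k\in\mathcal B$ for $0\le\tau\le\theta^3r^4$. On this interval the second derivative with respect to $\tau$ is $O(\theta^{-2}r^{-4})$. The slope starts at $-1$ and hence stays below $-1/2$. The step therefore gains at least $\theta^3r^4/2>\theta^4r^4$, which is impossible in a slow cycle.

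Thus $\|P_k\|\ge1/(\theta r^2)$, and (12) gives $r\lesssim\theta\sigma_k$. By (18), the second derivative is $(1+O(\theta))P_k^TGP_k$ within $\mathcal B$. The ray stays in $\mathcal B$ up to $\tau=2/(P_k^TGP_k)$, because its displacements in $U$ and $V$ are then $O(\theta r^2)$ and $O(\theta^2r)$. At this value of $\tau$ the slope is positive, so the monotone line search stops earlier. The step therefore lies in $\mathcal B$, and integration gives (14).

Consequently $\tau_k\asymp(\nu_k\sigma_k)^{-2}$ and $\sum_{j\le k}\tau_j\le3\theta^4r^4$. With (12) this proves the bound on $\ell_k$.

*Step 3: The gradients.* For $k\ge1$, multiply $D_k=m_{k-1}D_{k-1}-g_k/\|g_k\|^2$ by $H_{k-1}D_k$. Using (9), (18) and $|\xi_{k-1}|\le1$, we find
$$\|P_k\|^2\lesssim\|g_k\|^{-2}+\|P_k\|/\|g_k\|.$$
Hence $\|g_k\|\|P_k\|\lesssim1$, which also holds for $k=0$. This gives $\|g_k\|^2\lesssim\tau_k$ and, by (13), $\sigma_k\lesssim\sigma_{k-1}$.

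Next we claim that
$$\|g_{k+1}\|\sigma_k\gtrsim\gamma.\tag{19}$$
For $\sigma_k\ge1/2$ this follows from (5). Otherwise (11) gives
$$\|g_{k+1}\|\|P_k\|\ge g_{k+1}^TP_k=-g_{k+1}^T\Pi_VD_k\gtrsim1,$$
and (19) follows from $\nu_k\lesssim1/\gamma$.

*Step 4: Consecutive gradients.* For $k\ge1$, the unit vectors along $D_{k-1}$ and $D_k$ have $U$-components $O(\sigma_{k-1})$, and $r\lesssim\sigma_{k-1}$. By (4), the third derivative applied to any three of these vectors is $O(\sigma_{k-1})$ on $\mathcal B$. Integrating along the last two steps gives
$$|D_{k-1}^T(H_k-H_{k-1})D_k|\lesssim\nu_k^2\sigma_{k-1}(\|s_{k-1}\|+\|s_k\|).$$
With (13) this is (16).

Now take absolute values in (10) at index $j$, divide by $m_0\cdots m_{j-1}$, and sum over $1\le j\le k$. The result, which is trivial for $k=0$, is
$$|\xi_k|+\sum_{j<k}t_j|\xi_j|\lesssim\sum_{j=1}^k|\eta_j|\lesssim\frac{\theta^4r^4\nu_k}{\min_{-1\le j<k}\sigma_j}\lesssim\theta^4.\tag{20}$$
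So $|\xi_k|\le1$, and $\|g_{k+1}\|^2\le\|\tau_kH_kD_k\|^2+2\tau_k\xi_k\lesssim\tau_k$. This completes (15).

*Step 5: Closing the induction.* Let $j\le k$. If $\sigma_0,\dots,\sigma_j\ge1/2$, then (20) and (12) give
$$|g_{j+1}^Tg_j|=\tau_j|\xi_j|\lesssim\theta^4r^4/\nu_j\lesssim\theta^4\gamma^2.$$
Otherwise (17) and (19) give $\tau_j\lesssim\|g_{j+1}\|^2$. In both cases,
$$\frac{|g_{j+1}^Tg_j|}{\|g_{j+1}\|^2}\lesssim\theta^4\frac{\gamma^2}{\|g_{j+1}\|^2}+|\xi_j|.$$
The right side is $O(\theta^4)$, so (1) fails. Multiplying by $t_j$ and summing, we obtain $\sum_{j\le k}|1-m_j|\lesssim\theta^4$ from (20) and $\zeta_{k+1}\le\zeta_k+2$.

Finally, $\ell_k\lesssim\theta^4r$ and $\|g_0\|+\|g_{k+1}\|\lesssim\theta^2r^2$. By (6), $x_{k+1}\in\mathcal B'$. This proves $(I_{k+1})$. Each constant above is determined by Lemma 1 and the numerical bounds in $(I_k)$, so the constants do not grow with $k$. □

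### 4.2 Loss of orthogonality

For a quadratic function, the gradients of a cycle are mutually orthogonal. Here they lie close to a space of dimension $p+1$, so orthogonality must be lost by step $p+1$. We show that this forces the search direction close to $V$. The recurrence for inner products used below comes from the rounding error analysis of the Lanczos method [11, 14].

**Lemma 3** *A slow cycle with $T\ge p+1$ satisfies $\sigma_p\le K^{p+1}r$ and $\tau_p\ge K^{-(p+1)}r^4$.*

**Proof.** Put
$$q_k:=\frac{g_k}{\|g_k\|},\qquad e_k:=\frac{\|g_k\|\|g_{k+1}\|}{\tau_k},\qquad\omega_k:=\frac{r^4\nu_k}{\sigma_{k-1}}.$$
By (13)–(15), for $k\le p$,
$$e_k\lesssim1,\qquad e_k\asymp\frac{\nu_k\sigma_k}{\nu_{k+1}\sigma_{k-1}}=\frac{\omega_k}{\omega_{k+1}}.\tag{21}$$

Apply $G$ to $q_k=\|g_k\|(m_{k-1}D_{k-1}-D_k)$, and substitute
$$GD_j=(g_{j+1}-g_j)/\tau_j+(G-H_j)D_j.$$
For $j\le k$, (3), (12) and (15) give $\|G-H_j\|\lesssim r^2+\ell_k\lesssim r^4\nu_k$. Using (13) and (15), we obtain
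$$Gq_k=-e_kq_{k+1}+\alpha_kq_k-m_{k-1}e_{k-1}q_{k-1}+h_k,\qquad|\alpha_k|\lesssim1,\quad\|h_k\|\lesssim\omega_k.\tag{22}$$
For $k=0$, the terms containing $D_{-1}$ and $q_{-1}$ are omitted.

Let $\delta_k$ be the largest of the numbers $\omega_0,\dots,\omega_k$ and $|q_i^Tq_j|$ with $i<j\le k$. We claim that
$$e_k|q_i^Tq_{k+1}|\lesssim\delta_k\qquad(i\le k).\tag{23}$$
For $i<k$, insert (22) into $q_i^TGq_k=q_k^TGq_i$. Every term other than $e_kq_i^Tq_{k+1}$ is $O(\delta_k)$, except for two terms when $i=k-1$. Their difference is
$$(1-m_{k-1})e_{k-1}=t_{k-1}\frac{\|g_{k-1}\|^2}{\tau_{k-1}}\,q_k^Tq_{k-1}=O(\delta_k).$$
For $i=k$, note that $e_kq_k^Tq_{k+1}=\xi_k$. This vanishes for $k=0$. For $k\ge1$, (10), (15) and (16) give $|\xi_k|\lesssim|\xi_{k-1}|+\omega_k\lesssim\delta_k$. This proves (23).

By (21) and (23), $e_k\delta_{k+1}\lesssim\delta_k$, and so $\delta_{k+1}/\omega_{k+1}\lesssim\delta_k/\omega_k$. Since $\delta_0=\omega_0$ and $\omega_{p+1}\lesssim r/\sigma_p$, we conclude that
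$$\delta_{p+1}\le K^{p+1}r/\sigma_p.$$

On the other hand, by (5), the squared distances of $q_0,\dots,q_{p+1}$ from $U\oplus\mathbb Rb$ sum to at most $10^{-4}\zeta_{p+1}\le1/2$. This space has dimension $p+1$. Hence there are coefficients $c_j$ with $\sum c_j^2=1$ such that $\sum c_jq_j$ is orthogonal to it. Then
$$1-(p+1)\delta_{p+1}\le\Big\|\sum_jc_jq_j\Big\|^2\le\frac12.$$
Thus $\delta_{p+1}\ge1/(2p+2)$, which gives the bound on $\sigma_p$ after enlarging $K$. The bound on $\tau_p\asymp(\nu_p\sigma_p)^{-2}$ follows from (12). □

### 4.3 The length of a slow cycle

**Lemma 4** *A slow cycle has length $T\lesssim\min\{p+1,\log(1/r)\}$.*

**Proof.** Let $a_k:=\Pi_Ug_k$ and $\mathcal E_k:=r^6+a_k^TG^{-1}a_k$, with the inverse taken on $U$. By (5), (7) and (15),
$$r^6\le\mathcal E_k\lesssim r^4\quad(k\le T),\qquad\mathcal E_k\lesssim\|g_k\|^2\lesssim\tau_k\quad(k<T).\tag{24}$$

By (14) and (18), $a_{k+1}=a_k+\tau_kGP_k+O(\theta\sqrt{\tau_k})$. Put $z_k:=-g_k^T\Pi_VD_k$, so that $a_k^TP_k=z_k-1$. Expanding $\mathcal E_{k+1}$ and using (14) gives
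$$\mathcal E_{k+1}-\mathcal E_k=\tau_k\big(2z_k-1+O(\theta)\big).$$
By (11), $0.9\,\zeta_k\le z_k\le1.1\,\zeta_k$. Since $\zeta_k$ increases, the cycle splits into three consecutive, possibly empty, phases.

1. While $\zeta_k\le1/3$, we have $\mathcal E_{k+1}\le\mathcal E_k-\tau_k/10\le(1-1/K)\mathcal E_k$.
2. While $1/3<\zeta_k<2/3$, (11) gives $\sigma_k\ge1/2$ and $\nu_k\gtrsim1/\gamma$. Then $\|g_{k+1}\|^2\lesssim\tau_k\lesssim\gamma^2$, so $\zeta_{k+1}-\zeta_k\ge1/K$.
3. While $\zeta_k\ge2/3$, we have $\mathcal E_{k+1}\ge\mathcal E_k+\tau_k/10\ge(1+1/K)\mathcal E_k$.

By (24), the first and third phases have $O(\log(1/r))$ steps. The second has $O(1)$ steps.

Now let $T\ge p+1$. If $\zeta_p<2/3$, then $\sigma_p\ge1/2$, and Lemma 3 gives $\log(1/r)\lesssim p+1$. Otherwise step $p$ belongs to the third phase, and Lemma 3 gives $\mathcal E_{p+1}\ge\tau_p/10\ge K^{-(p+1)}r^4$. By (24), only $O(p+1)$ further steps are possible. □

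**Proof of Theorem 1.** Put $r:=f(x_0)^{1/4}$, and take $c$ large enough that $r\le\rho$ and $\Lambda\ge\theta^{-4}$. If $f(x_T)<(1-\theta^4)f(x_0)$, both conclusions hold.

Otherwise, note that the first step gains at least $\|g_0\|^2/(2M)$, since $\|\nabla^2f\|\le M$ along it. Hence $\|g_0\|^2\le2M\theta^4r^4$. Lemma 1 applies, $p<N$, and the cycle is slow.

For large $c$, Lemmas 2 and 4 contradict either hypothesis of (b). Under the hypothesis of (a) we have $T\ge p+1$. By (14) and Lemma 3, step $p$ then gains at least $\Lambda^{-(p+1)}f(x_0)$. □

## 5 Application to semidefinite programs

Let $\mathcal S^l$, $l\ge2$, be the space of symmetric matrices of order $l$, with the trace inner product and the Frobenius norm. Its dimension is $n=l(l+1)/2$. For a subspace $\mathcal L$ and matrices $B,C$, consider the primal-dual pair
$$\min\{\langle C,X\rangle\mid X\in\mathcal L+B,\ X\succeq0\},\qquad\min\{\langle B,S\rangle\mid S\in\mathcal L^\perp+C,\ S\succeq0\}.$$
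We identify $Z=(X,S)$ with the block diagonal matrix $\operatorname{Diag}(X,S)$. Following [7], let $\boldsymbol C$ be the cone of pairs $Z\succeq0$, and put
$$\boldsymbol A:=\{(X,S)\in(\mathcal L+B)\times(\mathcal L^\perp+C)\mid\langle C,X\rangle+\langle B,S\rangle=\langle B,C\rangle\}.$$
The apd-function is
$$\phi(Z):=\tfrac12d(Z,\boldsymbol C)^2,\qquad Z\in\boldsymbol A.$$
It is convex. If $\boldsymbol L$ is the subspace parallel to $\boldsymbol A$, its gradient is $\Pi_{\boldsymbol L}(Z-\Pi_{\boldsymbol C}Z)$, which has Lipschitz constant one.

**Assumption 2** *The set $\boldsymbol A\cap\boldsymbol C$ consists of a single point $Z^*=(X^*,S^*)$, and $X^*+S^*\succ0$.*

This follows from Assumption 1 of [7]. Multiplying $B$, $C$ and the starting point by one positive number scales all iterates by that number. We may therefore normalize $\|Z^*\|=1$.

Put $W:=(S^*,X^*)$, and let $Q$ be the projector onto $\ker Z^*$. This kernel is the range of $W$ and has dimension $l$. Moreover,
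$$\boldsymbol L=(\mathcal L\times\mathcal L^\perp)\cap W^\perp.$$
As a condition number we take any $\kappa\ge2$ such that
$$X^*+S^*\succeq I/\kappa,\qquad\|\Delta\|\le\kappa\|\Delta Q\|\quad\text{for all }\Delta\in\mathcal L\times\mathcal L^\perp.\tag{25}$$
Such a number exists. Indeed, if $\Delta Q=0$, then $Z^*+t\Delta\in\boldsymbol A\cap\boldsymbol C$ for small $t$, so $\Delta=0$.

The first inequality in (25) gives $l\le\kappa^2$. The second gives $Z^*\notin\mathcal L\times\mathcal L^\perp$. Thus $W\notin\mathcal L^\perp\times\mathcal L$, and $\dim\boldsymbol A=n-1$.

**Theorem 2** *There is an absolute constant $c$ with the following property. Let Assumption 2 hold with $\|Z^*\|=1$, let $\kappa$ satisfy (25), and put $k:=\operatorname{rank}X^*$. Apply Algorithm 1 to $\phi$ from any $Z_0\in\boldsymbol A$.*

*(a) If $T\ge\min\{n-k(l-k),\,n-1\}$, then $\phi(Z_T)\le(1-\kappa^{-cn})\phi(Z_0)$.*

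*(b) If $T\ge\kappa^c$, then $\phi(Z_T)\le(1-\kappa^{-c})\phi(Z_0)$.*

*Moreover, $\|Z-Z^*\|\le\kappa^c\big(\phi(Z)^{1/4}+\phi(Z)^{1/2}\big)$ for all $Z\in\boldsymbol A$.*

Algorithm 2 of [7] restarts every $n-1$ steps, so its iterates converge R-linearly from every starting point. With $T=\lceil\kappa^c\rceil$, reducing $\phi$ by a factor $\epsilon\le1/2$ takes $\kappa^{O(1)}\log(1/\epsilon)$ steps.

Theorem 1 does not apply directly, because $\phi$ need not be twice differentiable at $Z^*$. We show that $\phi$ agrees with a smooth function wherever a cycle could be slow. In the rest of this section, implied constants are absolute powers of $\kappa$.

For $Z\in\boldsymbol A$ with $\|Z-Z^*\|<1/(4\kappa)$, let $\psi(Z)$ be half the sum of the squares of the $l$ smallest eigenvalues of $Z$. The other eigenvalues are positive. Hence $\phi\le\psi$, with equality near any such $Z$ that has $l$ negative eigenvalues.

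**Lemma 5**

*(i) For all $Z\in\boldsymbol A$, $\|Z-Z^*\|\lesssim\phi(Z)^{1/4}+\phi(Z)^{1/2}$.*

*(ii) There is $\delta\gtrsim1$ such that $Z$ has $l$ negative eigenvalues whenever $0<\phi(Z)\le\delta$ and $\|\nabla\phi(Z)\|\le\delta\sqrt{\phi(Z)}$.*

*(iii) The function $\psi$ satisfies Assumption 1 with $\mathcal X=\{Z^*\}$, $M\lesssim1$ and $p=n-1-k(l-k)$.*

**Proof.** Write $\Delta:=Z-Z^*$, $Y:=\Pi_{\boldsymbol C}Z$ and $d:=\|Y-Z\|$.

(i) This is a case of Sturm's error bound [15], which we derive in order to control the constant. Since $\langle W,Z\rangle=0$ and $W\succeq Q/\kappa$, we have $\operatorname{tr}(QYQ)\le\kappa d$. Therefore
$$\|YQ\|^2\le\|Y\|\operatorname{tr}(QYQ)\le(1+\|\Delta\|)\kappa d.$$
As $\Delta Q=ZQ$, (25) gives $\|\Delta\|\le\kappa d+\kappa\sqrt{(1+\|\Delta\|)\kappa d}$. Hence $\|\Delta\|\lesssim d+\sqrt d$.

For the other two parts we need the inequality
$$d(R,\mathbb RW)\le(1+\kappa)\|\Pi_{\boldsymbol L}R\|+\kappa\|R(I-Q)\|,\qquad R\in\mathcal S^l\times\mathcal S^l.\tag{26}$$
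To prove it, write $R=\Pi_{\boldsymbol L}R+tW+\Gamma$ with $\Gamma\in\mathcal L^\perp\times\mathcal L$. Exchanging the two diagonal blocks maps $\Gamma$ into $\mathcal L\times\mathcal L^\perp$, and maps $I-Q$ to $Q$. So (25) gives $\|\Gamma\|\le\kappa\|\Gamma(I-Q)\|$. Since $W(I-Q)=0$, (26) follows.

(ii) The matrix $R:=(Y-Z)/d$ is positive semidefinite and has norm one. Its rank is the number of negative eigenvalues of $Z$. The gradient hypothesis gives $\|\Pi_{\boldsymbol L}R\|\le\delta$. From $RY=0$ and (i),
$$\|R(I-Q)\|\le\kappa\|RZ^*\|\le\kappa\|Z^*-Y\|\le\kappa\|\Delta\|\lesssim\delta^{1/4}.$$
Since $\|W\|=1$ and $\langle R,W\rangle\ge0$, (26) implies $\|R-W\|\lesssim\delta^{1/4}$. Take $\delta$ to be a sufficiently small power of $\kappa$. Then $\|R-W\|<1/\kappa$, so $\operatorname{rank}R\ge l$. Also $\|\Delta\|<1/(4\kappa)$, so the other $l$ eigenvalues of $Z$ are positive.

(iii) The growth condition follows from (i) and $\psi\ge\phi$. The representation
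$$\psi(Z)=\frac1{4\pi i}\oint_{|z|=1/(2\kappa)}z^2\operatorname{tr}(zI-Z)^{-1}\,dz$$
shows that $\psi$ is smooth. On the contour the resolvent has operator norm at most $4\kappa$. Since $l\le\kappa^2$, the derivatives up to order five are $O(1)$.

First-order perturbation of the zero eigenvalue gives
$$\psi(Z^*+\Delta)=\tfrac12\|Q\Delta Q\|^2+O(\|\Delta\|^3).$$
The map $\Delta\mapsto Q\Delta Q$ takes $\boldsymbol L$ into
$$\mathcal N:=\{R\in\mathcal S^l\times\mathcal S^l\mid R=QRQ,\ \langle R,W\rangle=0\},$$
and its adjoint is the restriction of $\Pi_{\boldsymbol L}$ to $\mathcal N$. By (26), $\|R\|\le(1+\kappa)\|\Pi_{\boldsymbol L}R\|$ on $\mathcal N$. Thus the nonzero eigenvalues of the Hessian are at least $(1+\kappa)^{-2}$, and its rank is
$$\dim\mathcal N=\binom{k+1}2+\binom{l-k+1}2-1=n-1-k(l-k).\qquad\square$$

**Proof of Theorem 2.** The last assertion is Lemma 5(i). Choose $M\ge1/\delta$ in Lemma 5(iii), and let $\rho,\theta$ be the corresponding parameters of Sections 3 and 4. By Lemma 5(i), there is $F_0\gtrsim1$ with $F_0\le\rho^4$ such that $\phi(Z)\le F_0$ implies $Z\in\Omega$.

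We may assume $F:=\phi(Z_0)>0$. The first step gains at least $\|g_0\|^2/2$. If $F\ge F_0$, convexity and Lemma 5(i) give
$$\|g_0\|\ge F/\|Z_0-Z^*\|\gtrsim\sqrt F,$$
and both conclusions follow. They also follow if $\phi(Z_T)<(1-\theta^4)F$.

In the remaining case, $F<F_0$ and $\|g_0\|^2\le2\theta^4F$. By Lemma 5(ii), $\phi=\psi$ near $Z_0$. So Lemma 1 applies to $\psi$ and provides a box $\mathcal B$.

Consider the set of points of $\mathcal B$ with $l$ negative eigenvalues. It contains $Z_0$ and is relatively open. On its closure, $\phi$ and $\psi$ have equal values and gradients. By (7) and Lemma 5(ii), the set is therefore also closed. As $\mathcal B$ is connected, $\phi=\psi$ on all of $\mathcal B$.

The cycle is thus slow, with $f=\psi$ and $\varphi=\phi$. Since $p+1\le n\le\kappa^4$, Lemma 4 excludes the hypothesis of (b) for large $c$. Under the hypothesis of (a), we have $T\ge p+1$, because Lemma 1 gives $p<n-1$. Lemma 3 and (14) then give a gain of at least $\kappa^{-cn}F$. □

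**Discussion:** The example of order two in [7, Section 5] has $n=3$ and $p=1$. The condition number of its Hessian is unbounded near $Z^*$, as observed there. Nevertheless, every cycle of two steps reduces $\phi$ by a fixed factor. The condition number alone is misleading here because, on the valley floor, the eigenvalues form two separated groups. One accurate direction associated with the lower group is enough for a contraction.

## 6 Limits of the result

The following examples show that the cycle length and the growth condition are both needed for the contraction in Theorem 1.

**Cycles of $p$ steps.** Let $G$ be a diagonal $p\times p$ matrix with distinct positive entries, let $e$ be the vector of ones, and put
$$f(u,v):=\tfrac12u^TGu+\tfrac14v^4,\qquad x_0:=(r^3G^{-1}e,\ r).$$
Fix the parameters $t_k$. As $r\to0$, the convex functions $y\mapsto r^{-6}(f(x_0+r^3y)-f(x_0))$ converge locally uniformly, with their gradients, to
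$$q(u,v)=\tfrac12u^TGu+e^Tu+v.$$

The gradient of $q$ never vanishes. Starting at $0$, the first $p$ cg-directions for $q$ have the form $(\pi(G)e,\pi(0))$, where $\pi$ is a nonzero polynomial of degree less than $p$. Since $\pi(G)e\ne0$, these directions have positive curvature. By induction, the first $p$ rescaled steps for $f$ converge to those for $q$. Hence $f(x_0)-f(x_p)=O(r^6)$, and $f(x_p)/f(x_0)\to1$.

**Sixth-order growth.** Let
$$f(u,v):=(u-v^2)^2+v^6,\qquad x_0:=(r^2,r).$$
This polynomial has sixth-order growth at its unique minimizer. Along all steps of a cycle, $|u-v^2|\le r^3$. Suppose that a step changes $v$ by $h$. The second difference of $u-v^2$ over its endpoints and midpoint is $-h^2/2$, so $|h|\le3r^{3/2}$. If $3T\sqrt r\le1$, it follows that
$$f(x_T)\ge(1-3T\sqrt r)^6f(x_0).$$
Thus neither a fixed nor a logarithmic cycle length gives a uniform contraction.

## 7 Concluding remarks

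With exact line searches, the restarted cg-method converges locally at a linear rate under fourth-order growth and constant rank. For semidefinite programs with a unique, strictly complementary solution, the convex apd-function can therefore be minimized at a global linear rate by the algorithm originally proposed for it.

The constants are not optimized. The analysis assumes exact arithmetic, so it does not show that the regularization of [7] is dispensable in floating point computations. It also leaves open the accuracy required of inexact line searches, the behavior without restarts, and the rate for semidefinite programs that violate Assumption 2.
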